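# On the Number of Running Buffers for Labeled Tabletop Rearrangement: A Sharp Threshold and a Cubic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When objects are rearranged with overhand grasps, some may have to wait in external buffers. For $n$ uniform cylinders, Gao, Feng and Yu showed that the minimum number of running buffers (MRB) is $\Omega(\sqrt n)$ on specially built instances, while their experiments suggested that it stays small on random ones. For labeled objects sharing any fixed footprint, we obtain the order of MRB from three counts. Suppose that $m$ start–goal pairs overlap, and that $p$ goals and $q$ starts take part in at least two overlaps. Fix $\varepsilon>0$ and assign labels uniformly at random. With probability tending to one, MRB is at most $1$ if $m\le(1-\varepsilon)n$, and is $\Theta((m-n)^3/(pq))$ if $m\ge(1+\varepsilon)n$, with constants independent of $\varepsilon$. For cylinders placed by random sequential sampling, the jump from one buffer to linearly many occurs at density exactly $1/4$. We also show that, for large $n$, the worst case for uniform cylinders lies between $n/7$ and $5n/21$, and that $1/4$ is the smallest leading constant valid for all fixed footprints.

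## I. Introduction

A robot that reorders items on a crowded table often has to set some of them aside. The room available for this is fixed when the workcell is built. A designer therefore needs to know the minimum number of running buffers (MRB), that is, how many objects must be off the table simultaneously.

Gao, Feng and Yu [1] introduced this quantity. They proved that $n$ uniform cylinders may need $\Omega(\sqrt n)$ running buffers, and that this is tight for unlabeled objects. For labeled objects they conjectured that it is not tight, and the upper bound remained $n-1$. The gap is also left open in [2], [3]. From experiments, they further concluded that MRB behaves like a small constant on random instances.

This paper asks which arrangements need many buffers, and how many. The objects are labeled and share a fixed footprint. Given the start and goal arrangements, let $m$ count the overlapping start–goal pairs. Let $p$ count the goals that overlap at least two starts, and $q$ the starts that overlap at least two goals. There are three contributions.

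First, we give matching bounds for individual pairs of arrangements. If $m/n$ stays away from $1$, then almost every labeling has
$$\mathrm{MRB}\le1\quad(m<n),\qquad \mathrm{MRB}=\Theta\!\left(\frac{(m-n)^3}{pq}\right)\quad(m>n)$$
(Theorem IV.1). For every pair, the worst labeling needs $\Theta(\min\{p,q\})$ buffers, up to an additive $1$ (Theorem IV.2).

Second, for cylinders with random labels and sequentially sampled goals, MRB becomes linear as soon as the objects cover a fixed fraction of the table greater than $1/4$ (Theorem IV.3). Ordinary random instances thus eventually need far more than the lower bound of [1].

Third, we bound the leading constant of the worst case. It lies between $1/7$ and $5/21$ for uniform cylinders. It is below $1/4$ for every fixed footprint, and its supremum over footprints is exactly $1/4$ (Theorem V.1).

**Related work.** The total number of buffers was studied by Han et al. [4]. Unlabeled running buffers are close to the reconfiguration thresholds of de Berg, Jansen and Mukherjee [5].

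Our threshold parallels the emergence of a giant strong component in random digraphs [6]–[8]. In undirected random graphs, treewidth is linear above the threshold [9] and grows cubically just above it [10]. These results do not apply directly here, because geometry fixes all the overlaps and only the pairing of starts with goals is random.

We borrow from that literature the reduction to a core and a kernel, two-stage exposure [11], and the first-moment method for expansion [12]. The treatment of sequential sampling follows Penrose and Yukich [13]. The worst-case bounds use Onsager's solution of the Ising model [14] and the shifted grids of Hochbaum and Maass [15].

**Paper organization.** Sec. II gives the model and tools, and Sec. III proves three structural lemmas. Sec. IV treats given arrangements and Sec. V the worst case. Sec. VI lists open questions.

## II. Preliminaries

### A. Labeled Rearrangement with External Buffers

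The common footprint $K$ is a compact planar set with nonempty interior, scaled to lie in the unit disc about a reference point. Two poses *overlap* if their interiors meet. An *arrangement* is a set of $n$ pairwise non-overlapping poses.

Let $S$ and $G$ be the start and goal arrangements. Their *unlabeled dependency graph* $H$ joins each start to the goals it overlaps. It has $m$ edges. By an area argument, its degrees are bounded by a constant $\Delta\ge2$ depending only on $K$. For discs, $H$ is planar and $\Delta=5$ [1].

A *labeling* is a bijection $\sigma:S\to G$, and an *object* $i$ is a pair $(s_i,g_i)$ with $g_i=\sigma(s_i)$. Object $j\ne i$ *blocks* $i$ if $s_jg_i$ is an edge. In that case the *labeled dependency graph* has an arc $i\to j$.

Each step of a plan moves one object from start to goal, from start to a buffer, or from a buffer to goal. Avoiding collisions means that, after every step,
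$$\text{for each edge } sg,\quad s\text{ is vacated or } g\text{ is unfilled}.\tag{1}$$
An object is buffered exactly when its start is vacated and its goal is unfilled. MRB is the minimum, over plans, of the largest number of simultaneously buffered objects. These definitions apply to any bipartite $H$ with equal sides.

### B. Probabilistic Tools

A *random labeling* is uniform. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$, uniformly over the instances considered. We use the following standard bounds [16]–[18].

- If $\xi$ lies in an interval of length $\Delta$, then $\mathbb E e^{-\theta\xi}\le\exp(-\theta\,\mathbb E\xi+\theta^2\Delta^2/8)$ (Hoeffding's lemma).
- If $Z$ is a function of independent variables, and the $i$-th can change it by at most $c_i$, then $\Pr(Z\ge\mathbb EZ+t)\le\exp(-2t^2/\sum c_i^2)$ (McDiarmid's inequality).
- For fixed $X\subseteq S$ and $Y\subseteq G$, the variable $J=|\sigma(X)\cap Y|$ has mean $\nu=|X||Y|/n$, and
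$$\Pr(J\le\nu/2)\le e^{-\nu/8},\qquad \Pr(J\le\nu-t)\le e^{-2t^2/|X|}.\tag{2}$$

## III. Structural Analysis

### A. Reducing an Instance

Suppose that the edge $s_jg_i$ is a whole component of $H$. To *splice* it, delete its two endpoints and, if $i\ne j$, replace objects $i$ and $j$ by the single object $(s_i,g_j)$.

**Lemma III.1.**

(a) *Deleting edges or objects does not increase MRB. Deleting one object decreases it by at most $1$.*

(b) *If every strong component of the labeled dependency graph is a vertex or a directed cycle, then $\mathrm{MRB}\le1$.*

(c) *Splicing a given isolated edge does not increase MRB, and it turns a uniform labeling into a uniform labeling.*

*Proof.* (a) A plan restricts to a smaller instance. Conversely, an extra object can be buffered throughout.

(b) Treat the components in reverse topological order. In a cycle, buffer one object, move the others directly, and then place the first.

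(c) The case $i=j$ is a deletion. Otherwise, follow a plan for the original instance, but postpone filling $g_j$ until $s_i$ is vacated. This preserves (1). When the new object is buffered, the original plan has $s_i$ vacated and $g_j$ unfilled. By (1) for $s_jg_i$, that plan is then buffering $i$ or $j$. Finally, each labeling of the smaller instance arises from exactly $n$ labelings. ∎

### B. Instances with Few Overlaps

**Lemma III.2.** *Fix $\Delta$ and $\varepsilon>0$. If $m\le(1-\varepsilon)n$, a random labeling has $\mathrm{MRB}\le1$ with probability $1-O(1/n)$.*

*Proof.* A strong component other than a vertex or a cycle contains a directed cycle with an *ear*. This is a directed path, possibly closed, whose ends are on the cycle and whose arcs and inner vertices are not. Such a subgraph has $k$ objects and $k+1$ arcs, for some $k<m$, and has at most $k^2$ possible shapes. Its arcs correspond to distinct edges of $H$.

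Two of these edges have at most $\Delta^2$ joint choices once the other $k-1$ are given.

- If the ear has at least two arcs, take its first and last arcs. Each shares a pose with an arc of the cycle.
- If the ear is one arc $u\to v$, take it and the cycle arc entering $v$. The ear shares its goal with a different cycle arc, the one leaving $u$. The arc entering $v$ shares its start with the ear.

The shape and the edges prescribe $k$ values of $\sigma$. With $(\cdot)_k$ denoting the falling factorial, the expected number of such subgraphs is at most
$$\sum_{k<m}\Delta^2k^2\frac{(m)_{k-1}}{(n)_k}\le\frac{\Delta^2}{\varepsilon n}\sum_{k\ge1}k^2(1-\varepsilon)^{k-1}=O(1/n).$$
Apply Lemma III.1(b). ∎

### C. Instances with Many Overlaps

**Lemma III.3.** *For every $\Delta$ there is $c_1>0$ such that, if $m\ge5n/4$, a random labeling has $\mathrm{MRB}\ge c_1n$ w.h.p.*

*Proof.* We expose a small part of $\sigma$ to build trees with many leaves. The rest of $\sigma$ will then link any two large families of trees. Put
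$$\beta=\tfrac14,\quad\theta=\frac{2\beta}{\Delta^2},\quad a=1-e^{-\theta},\quad\delta=\min\Big\{\frac{\beta}{2\Delta},\frac{a^2\beta}{320}\Big\},$$
$$\lambda=\frac{a^2\beta\delta}{400\Delta},\qquad T=\Big\lceil\frac{32}{\lambda^2}\Big\rceil,\qquad N=\Big\lfloor\frac{\delta n}{6\Delta T}\Big\rfloor.$$

*Growing the trees.* Initially no pose is marked. Perform $N$ trials. Each selects a *root edge* $sg$ with both ends unmarked, marks them, and grows two trees in turn.

The *forward tree* begins with the single leaf $s$. In one step, remove a start $s'$ from the list of leaves and reveal $\sigma(s')$. If this goal is already marked, call the step a *clash* and add nothing. Otherwise mark it, and mark its unmarked neighbors and add them as leaves. Stop after $T$ steps or when no leaf remains. The *backward tree* is grown in the same way from $g$, with starts and goals interchanged.

A trial marks at most $2+2T(\Delta+1)\le6\Delta T$ poses, so at most $\delta n$ poses are ever marked. Hence at least $(1+\beta/2)n$ edges always have both ends unmarked. In a step, each unmarked pose on the relevant side is revealed with probability at least $1/n$. The number $X_t$ of leaves therefore has increments in $[-1,\Delta-1]$ with conditional mean at least $\beta/2$.

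By Hoeffding's lemma, $\exp(-\theta(X_t-\beta t/4))$ is a supermartingale until the tree stops. It starts at $e^{-\theta}$. By optional stopping, with probability at least $a$ we have $X_t>\beta t/4$ for all $t\le T$.

Call a trial *successful* if this holds for both trees. Given any history, a trial succeeds with probability at least $a^2$, and a step is a clash with probability at most $2\delta$. By comparison with binomial variables, w.h.p. there are $r\ge a^2N/2$ successful trials and at most $5\delta NT$ clashes. Condition on such an outcome.

*Linking the trees.* The partner of a leaf of a finished tree can be revealed only by a clash. So in any family of at least $r/4$ successful trials, the number of forward leaves with unrevealed partner is at least
$$\frac r4\cdot\frac{\beta T}4-5\delta NT\ge\frac{a^2\beta NT}{64}\ge\lambda n$$
for large $n$. The same holds for backward leaves.

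The unrevealed part of $\sigma$ is uniform, and there are at most $4^N\le e^{\lambda^2n/16}$ ordered pairs of families. By (2) and a union bound, w.h.p. every such pair has more than $\lambda^2n/2$ objects whose start is a forward leaf of the first family and whose goal is a backward leaf of the second.

*Bounding a plan.* Take a plan that uses at most $r/8$ buffers. Consider a moment when exactly $\lfloor r/2\rfloor$ successful trials have their root start vacated. Discard each trial that revealed a currently buffered object. At most $r/8$ trials are discarded.

In a remaining trial, each revealed object has its start vacated exactly when its goal is filled. If the root start is vacated, (1) and induction show that all forward leaves are vacated. If it is occupied, the root goal is unfilled, and likewise all backward leaves are unfilled.

Each case covers at least $r/4$ successful trials, so more than $\lambda^2n/2$ objects are buffered. Thus $\mathrm{MRB}\ge\min\{r/8,\lambda^2n/2\}\ge c_1n$. ∎

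## IV. Tight Bounds on MRB for Given Arrangements

### A. Random Labelings

To find the right order when $m/n$ is close to $1$, we shrink the instance until Lemma III.3 applies, keeping the labeling uniform.

**Theorem IV.1.** *For every $\Delta$ there is $c>0$ such that the following hold for every fixed $\varepsilon\in(0,1)$. Let $H$ have maximum degree at most $\Delta$, and label it at random.*

(a) *If $m\le(1-\varepsilon)n$, then $\mathrm{MRB}\le1$ w.h.p.*

(b) *If $m\ge(1+\varepsilon)n$, then w.h.p.*
$$c\,\frac{(m-n)^3}{pq}\le\mathrm{MRB}\le(1+\varepsilon)\frac{(m-n)^3}{pq}.$$

*Proof.* Part (a) is Lemma III.2. For (b), it suffices to show that every sequence of instances with $n\to\infty$ has a subsequence along which the claim holds. We may therefore assume that the degrees of a uniform goal and of a uniform start converge in law, to $D$ and $D'$ respectively. Both have the same mean $\mu\ge1+\varepsilon$.

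*Two branching processes.* Let $x_R$ and $y_R$ be the probabilities that Galton–Watson trees with offspring $D$ and $D'$ reach depth $R$. They decrease to the survival probabilities $x,y>0$. Put $\kappa=(\mu-1)xyn$.

For $B\sim\mathrm{Bin}(D,x)$ we have $\mathbb EB=\mu x$ and $\Pr(B\ge1)=x$. Hence
$$\mathbb E(B-1)^+=(\mu-1)x.\tag{3}$$
Since $\mathbf 1_{B\ge2}\le(B-1)^+\le\binom B2$, this gives
$$\Pr(D\ge2)\,x^2\le(\mu-1)x\le\Delta^2\Pr(D\ge2)\,x^2.$$
The same holds for $D'$ and $y$. As $p/n\to\Pr(D\ge2)$ and $q/n\to\Pr(D'\ge2)$,
$$(\Delta^{-4}-o(1))\frac{(m-n)^3}{pq}\le\kappa\le(1+o(1))\frac{(m-n)^3}{pq}.\tag{4}$$

*Pruning.* In one round, reveal the partner of every isolated pose of the current graph, and delete all these objects. Let $H_R$ be the graph left after $R$ rounds. Only deleted pairs have been revealed, so the labeling of $H_R$ is conditionally uniform.

Add to the labeled dependency graph a loop at each object whose start overlaps its own goal. By induction on $R$, an object survives $R$ rounds exactly when it has both an outgoing and an incoming walk of length $R$. Consequently, the degree in $H_R$ of a survivor's goal is the number of its out-neighbors that have an outgoing walk of length $R$.

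Fix $R$ and explore to depth $R+1$, forward and backward, from a uniformly chosen object. Only $O(1)$ partners are revealed. Each is uniform among the unmatched poses on its side, and with probability $1-O(1/n)$ it is at distance greater than $2$ in $H$ from all poses seen before. The explorations thus converge in law to independent Galton–Watson trees with offspring $D$ and $D'$. Explorations from two random objects are asymptotically independent for the same reason, so Chebyshev's inequality applies to the resulting counts.

Let $e_R$ be the sum of $(\deg g-1)^+$ over the goals of $H_R$, and let $z_R$ be the number of isolated poses of $H_R$. In probability,
$$\frac{e_R}n\to y_R\,\mathbb E(\mathrm{Bin}(D,x_R)-1)^+,\qquad\frac{z_R}n\to y_R(x_R-x_{R+1})+x_R(y_R-y_{R+1}).$$
By (3), these limits tend to $\kappa/n$ and $0$ as $R\to\infty$. With $\eta=\min\{\varepsilon/2,1/(16\Delta)\}$, fix $R$ so large that w.h.p.
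$$|e_R-\kappa|\le\eta\kappa,\qquad z_R\le\eta\kappa.\tag{5}$$

*Upper bound.* Every directed cycle consists of survivors. At most $e_R$ survivors have a goal of degree at least $2$ in $H_R$. After deleting them from the original instance, every strong component is a vertex or a cycle. So $\mathrm{MRB}\le e_R+1$ by Lemma III.1, and (4) and (5) give the upper bound.

*Lower bound.* Condition on a pruning outcome satisfying (5), and splice all isolated edges of $H_R$. The result is a uniformly labeled instance with $n^*$ objects and $m^*$ edges, whose MRB is no larger than the original one.

Splicing preserves the number of edges minus the number of objects, so $m^*-n^*\ge e_R-z_R\ge\kappa/2$. Hence $n^*\ge m^*/\Delta\ge\kappa/(2\Delta)\ge8z_R$. Each component other than an isolated pose now has at least three vertices, and thus at least $2/3$ of an edge per vertex. Therefore
$$m^*\ge\tfrac23(2n^*-z_R)\ge\tfrac54n^*.$$
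As $n^*\to\infty$, Lemma III.3 gives $\mathrm{MRB}\ge c_1\kappa/(2\Delta)$ w.h.p. By (4), we may take $c=c_1/(4\Delta^5)$. ∎

### B. The Worst Labeling

**Theorem IV.2.** *For every $\Delta$ there is $c'>0$ such that every $H$ of maximum degree at most $\Delta$ satisfies*
$$c'\min\{p,q\}-1\le\max_\sigma\mathrm{MRB}\le\min\{p,q\}+1.$$

*Proof.* Deleting the $p$ objects whose goals have degree at least $2$ leaves all out-degrees at most $1$. Deleting the corresponding $q$ objects does the same for in-degrees. Lemma III.1 gives the upper bound.

Let $r=\lfloor\min\{p,q\}/(6\Delta+6)\rfloor$. Greedily choose $2r$ disjoint three-vertex paths, $r$ centered at goals and $r$ at starts. This is possible because each path rules out at most $3(\Delta+1)$ centers. The paths have $3r$ starts, $3r$ goals and $4r$ edges. If $r$ is large, Lemma III.3 gives a labeling of them that needs $3c_1r$ buffers. Extend it arbitrarily and use Lemma III.1(a). Bounded $r$ is covered by decreasing $c'$. ∎

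### C. Randomly Placed Cylinders

In *random sequential sampling*, unit discs are proposed uniformly inside the workspace, and each is kept if it overlaps no disc kept earlier. Let $\rho^*$ be the limiting density of this process in the plane. Simulations put it near $0.547$. It provably exceeds $0.3$, because the doubled discs of a saturated packing cover the plane and so have density at least $2\pi/\sqrt{27}$ [19].

**Theorem IV.3.** *Fix $0<\rho<\rho^*$. In a square of area $\pi n/\rho$, take any start arrangement of $n$ unit discs. Independently generate $n$ goals by random sequential sampling, and label at random. W.h.p. the sampling succeeds, and*
$$\mathrm{MRB}\le1\ \text{ if }\rho<\tfrac14,\qquad\mathrm{MRB}\ge c''(4\rho-1)^3n\ \text{ if }\rho>\tfrac14,$$
*where $c''>0$ is an absolute constant.*

*Proof.* Since $p,q\le n$, by Theorem IV.1 it suffices to show that $m/n\to4\rho$ in probability.

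Let proposals arrive as a unit-rate Poisson process in space and time, and fix a time $\tau$. The fate of a proposal depends only on *chains* beginning at it, that is, sequences of proposals with decreasing times and consecutive distances below $2$. The expected number of chains of $k$ proposals that begin in a given disc of radius $2$ is at most $\alpha_k=(4\pi\tau)^k/k!$. The process is therefore well defined and stationary in the whole plane. Its density $f(\tau)$ is continuous and rises from $0$ to $\rho^*$.

Consider the number of accepted centers in a subset of a disc of radius $2$. It is bounded. Except with probability $\alpha_k$, it is unchanged if proposals farther than $2k$ from the disc's center are ignored. Two such counts at distance above $4k$ thus have covariance $O(\alpha_k)$. Also, at distance above $2k+1$ from the boundary of the square, the mean is within $O(\alpha_k)$ of its whole-plane value.

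Sum these counts over unit squares, and separately over the discs of radius $2$ about the starts. Both sums have variance $O(n)$. So at time $\tau$ there are w.h.p. $(f(\tau)/\rho+o(1))n$ goals and $(4f(\tau)+o(1))n$ overlaps.

For small $\eta>0$, choose $\tau_\pm$ with $f(\tau_\pm)=\rho\pm\eta$. W.h.p. the $n$-th goal is accepted between these times. By monotonicity, $|m/n-4\rho|\le4\eta+o(1)$. ∎

## V. Lower and Upper Bounds on the Worst-Case MRB

Let $M_K(n)$ be the largest MRB among labeled instances with $n$ objects of footprint $K$, in a workspace of any size. By adding objects that overlap nothing, we see that it is nondecreasing in $n$.

### A. Intrinsic Lower Bounds

**Lemma V.1.** *If $K$ is a rectangle of fixed integer aspect ratio $w$, then $M_K(n)\ge\big(\frac14-\frac1{2\sqrt w}\big)n-O(1)$.*

*Proof.* Assume that $2w$ divides $n$. Take $n/w$ disjoint squares, each tiled by $w$ horizontal starts and by $w$ vertical goals. In any plan there is a moment when exactly half of the squares are fully vacated. Their $n/2$ starts form a set $X$. The $n/2$ goals of the other squares form a set $Y$ and are all unfilled.

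For a random labeling and fixed $X,Y$, (2) gives $|\sigma(X)\cap Y|\le n/4-n/(2\sqrt w)$ with probability at most $e^{-n/w}$. There are at most $2^{n/w}$ choices of $(X,Y)$, so some labeling avoids all these events. ∎

For discs we use the dependency grid $\mathcal D(k,2k)$ of [1]. It is the $k\times2k$ grid graph with starts and goals in a checkerboard pattern, so $n=k^2$. Unit discs realize it at spacing $3/2$.

Call $(A,F)$ a *closed pair* if $A\subseteq S$, $F\subseteq G$, and $A\cup F$ is a maximal independent set. Each of $A,F$ determines the other. The *deficiency* $d=n-|A|-|F|$ is nonnegative, since the grid has a perfect matching.

To count closed pairs we use Onsager's free energy at the critical temperature [14], in the following form. Let $\partial U$ be the number of edges of the $L\times L$ grid with exactly one end in $U$, and let $C_0=0.915965\ldots$ be Catalan's constant. Then
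$$\lim_{L\to\infty}\frac1{L^2}\ln\sum_U(1+\sqrt2)^{-\partial U}=\phi:=\frac{\ln2}2+\frac{2C_0}\pi-\ln(1+\sqrt2)<0.0484.\tag{6}$$

**Lemma V.2.** *Uniformly in $d$, there are at most $(1+\sqrt2)^{2d}e^{\phi n+o(n)}$ closed pairs of deficiency $d$.*

*Proof.* Join two starts if they are opposite corners of a face of the grid. This gives a portion of a rotated square lattice. Its cut size $\partial A$ is the number of faces with exactly one corner in $A$. Define $\partial F$ likewise.

There are at most $2n$ square faces, each with at most two corners in $A\cup F$. The faces counted by $\partial A$ and $\partial F$ are distinct and have only one such corner. Every vertex lies on four faces, apart from a total shortfall of at most $12k$ at the boundary. Hence
$$4(n-d)-12k\le4n-\partial A-\partial F,$$
and so $\min\{\partial A,\partial F\}\le2d+6k$.

For fixed $L$, all but $O(Lk)$ starts can be partitioned into $L\times L$ boxes of the rotated lattice. Dropping all edges outside these boxes can only increase $\sum_{A\subseteq S}(1+\sqrt2)^{-\partial A}$. Letting $k\to\infty$ and then $L\to\infty$, (6) bounds this sum by $e^{\phi n+o(n)}$. Thus at most $(1+\sqrt2)^{2d+6k}e^{\phi n+o(n)}$ sets $A$ have $\partial A\le2d+6k$. The same holds for $F$. ∎

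**Lemma V.3.** *There is $u_0>1/7$ such that a random labeling of $\mathcal D(k,2k)$ has $\mathrm{MRB}>u_0n$ w.h.p.*

*Proof.* At each moment of a plan, let $F$ be the set of goals with no occupied neighbor, and $A$ the set of starts with no neighbor in $F$. Then $(A,F)$ is closed. Starts outside $A$ are vacated and goals outside $F$ are unfilled. So at least $J=|\sigma(S\setminus A)\setminus F|$ objects are buffered.

One step adds at most $4$ goals to $F$ and removes at most $16$ starts from $A$. Since $|A|-|F|$ runs from $n$ to $-n$, at some moment it lies in $[-10,10]$. It suffices to show that w.h.p. all closed pairs with this property have $J>u_0n$.

Fix such a pair, and classify objects by whether the start is in $A$ and whether the goal is in $F$. If $J=j$, the four classes have sizes $j$, $n-|A|-j$, $n-|F|-j$ and $j-d$. Put $b=d/n$, $u=j/n\ge b$ and $v=(1+b)/2$. Stirling's formula gives $\Pr(J=j)=e^{-nI(b,u)+O(\log n)}$, where
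$$I=u\ln u+2(v-u)\ln(v-u)+(u-b)\ln(u-b)-2v\ln v-2(1-v)\ln(1-v).$$
We claim that
$$I(b,u)-2b\ln(1+\sqrt2)\ge0.052\qquad(0\le b\le u\le1/7).\tag{7}$$
In this range $\partial I/\partial u=\ln\frac{u(u-b)}{(v-u)^2}<0$, so we may take $u=1/7$. Write $h(b)$ for the left side of (7). Then
$$h'=\ln\frac{(v-u)(1-v)}{(u-b)v}-2\ln(1+\sqrt2),$$
$$h''=\frac1{2(v-u)}+\frac1{u-b}-\frac1{2v(1-v)}\ge7-\frac{49}{24}>0.$$
At $b=3/35$,
$$h=\tfrac17\ln\tfrac{175}{361}+\tfrac45\ln\tfrac{245}{152}+\tfrac2{35}\ln\tfrac{35}{128}-\tfrac6{35}\ln(1+\sqrt2)>0.0532,$$
and $h'=\ln\frac{112}{19}-2\ln(1+\sqrt2)\in(0,0.012)$. The tangent at this point gives $h\ge0.0532-0.012\cdot\frac3{35}>0.052$, proving (7).

By continuity, the left side of (7) is at least $0.05$ on $0\le b\le u\le u_0$, for some $u_0>1/7$. By Lemma V.2 and a union bound over $d$, $j$ and the pairs, the failure probability is at most $e^{(\phi-0.05+o(1))n}\to0$. ∎

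### B. Algorithmic Upper Bounds

The following algorithm clears the table one cell at a time, in random order.

**Algorithm CellPlan.**

1. Let $L=4\lceil n^{1/5}\rceil$. Consider the grids of $L\times L$ cells shifted by $(4a,4a)$, for integers $0\le a<L/4$. Choose the one with the fewest starts at distance less than $2$ from its lines. Buffer those objects until the end.
2. Give each nonempty cell $Q$ an independent uniform time $T_Q\in[0,1]$.
3. Take the cells in increasing order of time. For each, buffer the objects still at starts in it. Then, while some unfinished object not set aside in Step 1 has an unobstructed goal, move it there.

Here poses are located by their reference points, and we write $T(\cdot)$ for the time of a pose's cell. Put
$$\gamma_d=\max_{0\le t\le1/2}t(1-t)(1-t^d)<\tfrac14.$$

**Lemma V.4.** *For every instance with a fixed footprint, CellPlan w.h.p. uses at most $\gamma_\Delta n+O(n^{4/5})$ running buffers. For discs, $\gamma_\Delta$ may be replaced by $\gamma_4<0.2374$.*

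*Proof.* A start is near a grid line for at most two shifts, so Step 1 buffers at most $8n/L$ objects. Disregard these, and let $n'\le n$ objects remain. Overlapping poses now lie in the same cell, and each cell contains $O(n^{2/5})$ poses.

Once the cells with time at most $t$ have been handled, every goal in them is filled. So object $i$ can then be buffered only if
$$T(s_i)\le t<T(g_i),\quad\text{and}\quad T(g_j)>t\text{ for some blocker }j\text{ of }i.\tag{8}$$
Let $Z_t$ count the objects satisfying (8), and let $d_i$ be the number of blockers of $i$.

Call an object *local* if its start and goal share a cell, and *exposed* if it is not local but has a local blocker. The probability of (8) is at most $t(1-t)w_i$, where $w_i=0$ for local objects, $w_i=1$ for exposed objects, and $w_i=1-t^{d_i}$ otherwise. Indeed, in the last case no blocker has its goal in the cell of $g_i$. Given the first condition of (8), all their goals therefore have time at most $t$ with probability at least $t^{d_i}$.

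These bounds are nonincreasing for $t\ge1/2$, so it suffices to sum them for $t\le1/2$. Each local object blocks at most $\Delta$ others. The average of $w_i$ over local and exposed objects is thus at most $\Delta/(\Delta+1)\le1-t^\Delta$. Hence $\mathbb EZ_t\le\gamma_\Delta n$.

For discs, $H$ is planar and bipartite, so $\sum d_i\le4n'$. The increasing linear function
$$\ell(d)=1-t^4+(d-4)t^4(1-t)$$
agrees with $1-t^d$ at $d=4,5$. By concavity it is at least $1-t^d$ at all integers $d\ge0$. Moreover,
$$\ell(0)-5(1-\ell(1))=1-t^4(25-19t)>0\qquad(t\le1/2).$$
So the surplus $\ell(d_j)-w_j$ of a local object covers the deficits $w_i-\ell(d_i)$ of the at most five objects it blocks. Therefore $\sum w_i\le\sum\ell(d_i)\le(1-t^4)n'$, and $\mathbb EZ_t\le\gamma_4n$.

The function $t(1-t)(1-t^4)$ has second derivative at most $-2$ on $[0,1/2]$. At $t=0.45$ its value is below $0.23736$ and its slope lies in $(0,0.006)$. Hence $\gamma_4<0.2374$.

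It remains to control all times at once. Changing $T_Q$ changes $Z_t$ by at most $\Delta+1$ times the number of poses in $Q$. The squares of these bounds sum to $O(n^{7/5})$. By McDiarmid's inequality, w.h.p. $Z_t\le\mathbb EZ_t+n^{4/5}$ at all multiples $t$ of $n^{-3}$ in $[0,1]$. W.h.p. these multiples also separate all the cell times, so the bound holds after every cell. While a cell is being handled, only $O(n^{2/5})$ further objects are buffered. ∎

Lemmas V.1, V.3 and V.4, with the monotonicity of $M_K$ and $0.2374<5/21$, give the following.

**Theorem V.1.** *For uniform cylinders and all sufficiently large $n$,*
$$\frac n7\le M_K(n)\le\frac{5n}{21}.$$
*For every fixed footprint $K$, $\limsup_nM_K(n)/n<1/4$. Moreover, $\sup_K\liminf_nM_K(n)/n=1/4$, even when $K$ ranges only over rectangles.*

## VI. Conclusion and Discussion

For randomly labeled objects of a fixed footprint, one overlap per object on average separates the instances that need at most one running buffer from those that need linearly many. Our results are asymptotic and do not conflict with the measurements of [1], which concern about a hundred objects. The cubic law suggests why linear growth is hard to see at that scale: at density $0.3$, the factor $(4\rho-1)^3$ is only $0.008$.

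Two questions remain. Theorem IV.1 does not cover $m/n\to1$, and it would be interesting to know whether the formula persists whenever $(m-n)^3/(pq)\to\infty$. For uniform cylinders, the worst-case constant is determined only within a factor of $5/3$, and we do not know whether $M_K(n)/n$ converges.

## References

[1] K. Gao, S. W. Feng, J. Yu, "On minimizing the number of running buffers for tabletop rearrangement," arXiv:2105.06357, 2021.

[2] K. Gao, S. W. Feng, B. Huang, J. Yu, "Minimizing running buffers for tabletop object rearrangement: Complexity, fast algorithms, and applications," arXiv:2304.01764, 2023.

[3] K. Gao, "Tabletop object rearrangement: Structure, complexity, and efficient combinatorial search-based solutions," arXiv:2412.15398, 2024.

[4] S. D. Han, N. M. Stiffler, A. Krontiris, K. E. Bekris, J. Yu, "Complexity results and fast methods for optimal tabletop rearrangement with overhand grasps," *Int. J. Robotics Research*, 2018.

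[5] M. de Berg, B. M. P. Jansen, D. Mukherjee, "Independent set reconfiguration thresholds of hereditary graph classes," arXiv:1610.03766, 2016.

[6] R. M. Karp, "The transitive closure of a random digraph," *Random Structures & Algorithms*, 1990.

[7] T. Łuczak, "The phase transition in the evolution of random digraphs," *J. Graph Theory*, 1990.

[8] C. Cooper, A. Frieze, "The size of the largest strongly connected component of a random digraph with a given degree sequence," *Combin. Probab. Comput.*, 2004.

[9] C. Lee, J. Lee, S. Oum, "Rank-width of random graphs," *J. Graph Theory*, 2012.

[10] T. A. Do, J. Erde, M. Kang, "A note on the width of sparse random graphs," *J. Graph Theory*, 2024.

[11] M. Ajtai, J. Komlós, E. Szemerédi, "Largest random component of a $k$-cube," *Combinatorica*, 1982.

[12] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, 1988.

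[13] M. D. Penrose, J. E. Yukich, "Limit theory for random sequential packing and deposition," *Ann. Appl. Probab.*, 2002.

[14] L. Onsager, "Crystal statistics. I. A two-dimensional model with an order-disorder transition," *Phys. Rev.*, 1944.

[15] D. S. Hochbaum, W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[17] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[18] S. Janson, T. Łuczak, A. Ruciński, *Random Graphs*, Wiley, 2000.

[19] R. Kershner, "The number of circles covering a set," *Amer. J. Math.*, 1939.
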